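# The Price of Inexact Level Search in Unsupervised Environment Design

Claude

*Autonomous unpublished manuscript*

## Contributions

1. For bounded, smooth, zero-sum scores, we give a training method that halts against every level generator. Its number of generator calls is bounded independently of the number of levels and of policy parameters.

   **Context:** Monette et al. (2025) prove convergence on a fixed finite buffer. Their theorem does not cover the search for new levels.

2. We prove that the method's exponential dependence on the generator's error is optimal, up to a constant in the exponent.

   **Context:** Analyses of minimax optimisation with an inexact maximiser end at an error floor (Sinha et al., 2018; Jin et al., 2020). We determine the worst-case cost of making the agent's gradient smaller than that floor.

3. We deduce guarantees that are polynomial in the gradient accuracy for randomly sampled levels and, at a fixed score tolerance, for locally edited levels.

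   **Context:** These are the two sources of new levels in replay-based methods (Jiang et al., 2021; Parker-Holder et al., 2022).

## Abstract

Unsupervised environment design (UED) trains an agent against an adversary that searches for difficult levels. This search is rarely exact, and we determine what its error costs. We consider zero-sum scores that take values in $[0,B]$ and are $K$-smooth in the policy parameters, with a generator whose levels score within $\beta$ of the worst case. The goal is a first-order Nash equilibrium of the entire level space. The agent's gradient must be at most $\epsilon$, the adversary must be within $\delta$ of a best response, and the score must not exceed the initial policy's worst case by more than $\delta$. For $\beta<\delta\le cB$, with $c$ a universal constant, the worst-case number of generator calls is $2^{\Theta(K\beta/\epsilon^2)}$, up to factors polynomial in $KB/\epsilon^2$ and $B/(\delta-\beta)$. The upper bound uses rollback to earlier checkpoints and needs no knowledge of $\beta$. The lower bound holds for every randomised learner, even one that knows each generated level completely and has unlimited computation.

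## 1 Introduction

UED aims to produce robust reinforcement learning agents by letting an adversary choose their training levels (Dennis et al., 2020). Monette et al. (2025) put this game on an optimisation footing. Their adversary plays a distribution over a buffer of levels, which makes its problem concave. Their algorithm, NCC, then provably reaches an approximate first-order Nash equilibrium when the score is zero-sum.

That theorem treats the buffer as given. Real level spaces are too large to list, so practical methods keep adding levels found by sampling, editing or a learned generator. These searches can miss the hardest levels. We ask whether an equilibrium of the whole level space can still be reached, and at what cost.

One might expect a search error of $\beta$ simply to add $\beta$ to the adversary's tolerance. That tolerance is attainable, but the cost changes sharply. For bounded $K$-smooth zero-sum scores, and equilibria that are no worse than the initial policy, the worst-case number of generator calls is

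$$2^{\Theta(K\beta/\epsilon^2)}$$

up to polynomial factors. This holds even when the adversary's tolerance is much larger than $\beta$, provided that it stays below a fixed fraction of the score range. Exact search therefore gives a polynomial convergence rate, whereas any fixed $\beta>0$ gives the rate $\sqrt{K\beta/\log Q}$ after $Q$ calls.

Both bounds come from a binary counter. Our algorithm keeps a stack of checkpoints whose scores encode an increasing integer. Our hard instance forces every learner to count through exponentially many levels, however it mixes the levels that it has seen.

## 2 Background

### 2.1 Underspecified POMDPs

An underspecified POMDP is a family of POMDPs indexed by a level space $\mathcal L$, which may be infinite. A policy $\pi_x$ with parameters $x\in\mathbb R^d$ has expected return $J(\pi_x,\lambda)$ on level $\lambda$. A score is *zero-sum* if it has the form

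$$f_\lambda(x)=c(\lambda)-J(\pi_x,\lambda).$$

Regret and negative return are examples. So is the regret estimate of Dennis et al. (2020), if the antagonist policy is regarded as part of the level.

For a finitely supported distribution $y$ on $\mathcal L$ and a set $S\subseteq\mathcal L$, we write

$$f_y=\sum_\lambda y_\lambda f_\lambda,\qquad \Phi_S=\sup_{\lambda\in S}f_\lambda,\qquad \Phi=\Phi_{\mathcal L}.$$

### 2.2 Learning in Games

Let $x_0$ be the initial policy.

**Definition 1.** A pair $(x,y)$ with $\operatorname{supp}y\subseteq S$ is an *$(\epsilon,\delta)$-equilibrium on $S$* if

$$\|\nabla f_y(x)\|\le\epsilon,\qquad \Phi_S(x)\le f_y(x)+\delta,\qquad f_y(x)\le\Phi(x_0)+\delta. \tag{1}$$

The first two conditions describe a first-order Nash equilibrium of the expected-score game of Monette et al. (2025), without entropy regularisation. The third says that training has not made the policy worse. Without it, one could satisfy the definition by gradient *ascent* towards a locally worst policy. Our lower bound uses this condition.

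### 2.3 Level Generators

A *generator* receives a policy and returns a level. It may be randomised, have memory, or itself be learning.

**Definition 2.** A generator is *$\beta$-accurate* if every call at a policy $x$ returns a level $\lambda$ with $f_\lambda(x)\ge\Phi(x)-\beta$.

A learner starts with $x_0$ and one level $\lambda_0$. It obtains further levels only from the generator, and must output a distribution over levels that it has received.

## 3 Related Work

**Inexact maximisation.** The closest results concern gradient descent with an approximate max-oracle. Jin et al. (2020) bound the squared gradient of the Moreau envelope of $\Phi$ by a vanishing term plus $O(K\beta)$. Sinha et al. (2018) obtain a similar floor under strong concavity. We study the equilibrium conditions (1) for every $\epsilon$, including $\epsilon\ll\sqrt{K\beta}$. We do not claim to lower the floor for the Moreau envelope itself.

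**Minimax complexity.** With full gradients for both players, smooth nonconvex-concave problems have polynomial complexity (Lin et al., 2020). Wu et al. (2026) prove lower bounds in that model, and Pan et al. (2026) give matching deterministic bounds. In UED, one gradient for the adversary would require scoring every level. Bernasconi et al. (2026) prove an exponential query lower bound for pure stationary points of nonconvex-nonconcave games. Our game is linear in $y$, and our bound counts only generator calls. Keswani et al. (2022) obtain polynomial, dimension-free convergence to a different solution concept, in which the minimiser's random proposals fail against a greedy maximiser.

**Growing strategy sets.** The double oracle method (McMahan et al., 2003) alternates between solving a restricted game and adding best responses. Oliehoek et al. (2018) allow heuristic responses and prove termination in finite games. Our stopping test is a one-sided version of their resource-bounded equilibrium. Assos et al. (2023) bound the number of rounds through combinatorial dimensions of the game. Zhang and Sandholm (2024) prove exponential lower bounds for double oracle, and Hazan and Koren (2016) prove lower bounds for matrix games with best-response oracles. These works concern mixed strategies for both players, whereas we require a single stationary policy.

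**Techniques.** Anchoring a weakly convex objective is standard (Davis and Grimmer, 2019; Rafique et al., 2022). The gated coordinates of our hard instance descend from the chain of Carmon et al. (2020). Our additions are the rollback rule with its counting argument, and a tree of chains that remains hard under every mixture of levels.

## 4 Method

Scores take values in $[0,B]$ and are $K$-smooth (Assumption 1 below). Replacing $f_\lambda(x)$ by $f_\lambda(x/\sqrt K)$ and $\epsilon$ by $\epsilon/\sqrt K$, we describe the method for $K=1$.

### 4.1 Core Optimisation Problem

Continuing gradient descent as new levels arrive does not suffice. Let $s(t)=1-\cos t$ on $[0,\pi]$, extended by constants, and take levels $f_b(x)=s(b-x)$ for $b,x\in\mathbb R$. Here $\Phi\equiv2$, and the generator $x\mapsto x+\pi/2$ is $1$-accurate. Let $\lambda_0$ be its answer at $x_0$.

Descent on any mixture of levels never decreases $x$, so every level generated along the way satisfies $b-x\le\pi/2$. In that range $s'\ge s$, which gives $|f_y'(x)|\ge f_y(x)$. Thus no choice of weights, step sizes or evictions reaches an $(\epsilon,3/2)$-equilibrium on $\mathcal L$ with $\epsilon<1/2$.

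We instead anchor the policy at a checkpoint $a$, to which we may later return. For a finite buffer $\Lambda$, define

$$F_a(u,y)=f_y(u)+\|u-a\|^2,\qquad h_{a,\Lambda}(u)=\Phi_\Lambda(u)+\|u-a\|^2,\qquad E_\Lambda(a)=\min_u h_{a,\Lambda}(u).$$

The function $F_a(\cdot,y)$ is $1$-strongly convex and $3$-smooth. The value $E_\Lambda(a)$ lies in $[0,B]$ and is nondecreasing in $\Lambda$.

### 4.2 Method for Optimisation

Set $\tau=\epsilon^2/100$, replace $\delta$ by $\min\{\delta,\tau\}$, and put

$$\rho=\frac{\delta^2}{1000B},\qquad L=\sqrt{2B}.$$

The subroutine $\mathrm{Train}(a,\Lambda)$ solves the anchored game on the buffer. It returns a policy $x$, a distribution $y$ on $\Lambda$ and a number $v$ such that

$$\|x-a\|\le L/2,\qquad h_{a,\Lambda}(x)\le v+\rho,\qquad \min_uF_a(u,y)\ge v-\rho. \tag{2}$$

In particular, $|E_\Lambda(a)-v|\le\rho$.

The subroutine $\mathrm{Settle}(a)$ runs Train and then calls the generator at $x$, obtaining a level $\lambda$. It estimates $f_\lambda(x)-f_y(x)$ to within $\delta/4$. If the estimate is at most $3\delta/4$, it returns $(x,y,v)$. Otherwise it adds $\lambda$ to $\Lambda$ and repeats.

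**Algorithm 1: UED with rollback**

Begin with margin $\kappa=2\tau$. A *run* starts with $a=x_0$, $\Lambda=\{\lambda_0\}$, an empty stack and record $w=\infty$. It repeats the following steps.

1. Compute $(x,y,v)=\mathrm{Settle}(a)$.
2. **Roll back.** If the stack has a top entry $(\bar a,\bar y,\bar v)$ and $v>\bar v-2\tau$, pop that entry, set $a=\bar a$ and go to step 1.
3. **Restart.** If $v>w+\kappa$, double $\kappa$ and start a new run.
4. **Stop.** If $\|x-a\|\le4\sqrt\tau$, return $(x,y)$.
5. **Commit.** If $v<w-\kappa$, empty the stack and set $w=v$.
6. **Advance.** Push $(a,y,v)$ and set $a=x$.

Levels may be evicted between two executions of Settle. The buffer must retain the support of the $y$ just computed, and the supports stored on the stack when that execution ended.

## 5 Convergence Results

### 5.1 Preliminaries and Assumptions

**Assumption 1.** Every score $f_\lambda:\mathbb R^d\to[0,B]$ has a $K$-Lipschitz gradient.

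Bounded returns and smoothness in the policy are also the basis of the analysis of Monette et al. (2025). We assume nothing about how scores depend on the level. Every generator is $B$-accurate, so taking $\beta=B$ covers arbitrary generators. We assume $\epsilon^2\le KB$ throughout.

### 5.2 Convergence Guarantees

**Proposition 1.** Under Assumption 1 with $K=1$, the following hold.

**(a)** Train can be implemented in $T=O((B/\rho)^2)$ steps, each of which scores the buffer and evaluates one gradient, with $|\operatorname{supp}y|\le T$. Errors of $\rho/4$ in scores and $\rho/(4L)$ in gradients are allowed.

**(b)** Settle makes at most $1+B/\rho$ generator calls.

**(c)** Suppose that (2) holds and $\|x-a\|>4\sqrt\tau$. For every buffer $\Lambda'\supseteq\operatorname{supp}y$,

$$E_{\Lambda'}(a)\le v+\tau\quad\Longrightarrow\quad E_{\Lambda'}(x)\le v-3\tau.$$

**(d)** Suppose that (2) holds and $\|x-a\|\le4\sqrt\tau$. Then $\|\nabla f_y(x)\|\le\epsilon$ and $\Phi_\Lambda(x)\le f_y(x)+2\rho$.

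*Proof.* See Appendix A. ∎

Part (c) explains why rollback makes progress. New levels can spoil a descent step only by raising the value of the checkpoint from which it was taken.

**Theorem 5.1 (Upper bound).** Under Assumption 1, let $\delta>0$ and $P=KB/\epsilon^2+B/\delta$. With any $\beta$-accurate generator, Algorithm 1 halts after

$$O\!\left(P^3\,2^{800K\beta/\epsilon^2}\right)$$

calls. Its output is an $(\epsilon,\delta)$-equilibrium on the final buffer together with the last generated level, and an $(\epsilon,\delta+\beta)$-equilibrium on $\mathcal L$. If levels are evicted whenever permitted, the buffer size and the number of evaluations per call are polynomial in $P$.

*Proof.* Normalise $K=1$. Divide each run into *epochs*, each beginning at a commit. The anchor at that commit is the epoch's *root*. Within an epoch, three invariants hold:

- Stored values lie in $[w-\kappa,w+\kappa]$ and decrease by at least $2\tau$ from each entry to the one above it.
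- If the stack is nonempty, the current anchor is the policy returned by the execution of Settle that produced the top entry.
- If the stack is empty, the current anchor is the root.

*A rollback raises a checkpoint's value.* Suppose that step 2 pops $(\bar a,\bar y,\bar v)$ from the current anchor $a$. Let $\Lambda'$ be the buffer with which the next Settle begins. It contains the supports of $y$ and $\bar y$. By (2),

$$E_{\Lambda'}(a)\ge v-\rho>\bar v-3\tau.$$

Proposition 1(c), applied to the popped entry, gives $E_{\Lambda'}(\bar a)>\bar v+\tau$. The buffer only grows during Settle. The next value returned therefore exceeds $\bar v+\tau-\rho\ge\bar v+\tau/2$.

*The stack is a counter.* Give a stored value $v$ the digit $j(v)=\lfloor2(v-w+\kappa)/\tau\rfloor$, and let $Z$ be the sum of $2^{j(v)}$ over the stack. Digits strictly decrease towards the top, so $Z<2^{4\kappa/\tau+1}$.

Compare $Z$ after two consecutive pushes in one epoch. If nothing was popped between them, $Z$ has increased. Otherwise, let $j$ be the digit of the last entry popped. The popped entries together contributed less than $2^{j+1}$, and the new entry has digit at least $j+1$ by the previous step. Again $Z$ has increased.

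An epoch thus has at most $2^{4\kappa/\tau+1}$ pushes, and no more pops than pushes. The record lies in $[-\rho,B+\rho]$ and falls by more than $\kappa$ at each later commit. Hence a run executes Settle $O((B/\tau)2^{4\kappa/\tau})$ times.

*Restarts cease.* By the first invariant and step 2, a restart can occur only at a root $a$. Let $(x,y,w)$ be the output of Settle when that epoch began. The generator's answer at $x$ scored at most $f_y(x)+\delta$, so $\Phi(x)\le f_y(x)+\delta+\beta$. Every buffer $\Lambda'$ therefore satisfies

$$E_{\Lambda'}(a)\le\Phi(x)+\|x-a\|^2\le w+\rho+\delta+\beta.$$

Later values at $a$ are at most $w+\beta+2\tau$. No restart occurs once $\kappa\ge\beta+2\tau$, so the last margin is less than $2\beta+4\tau$. Summing over the doubling margins gives $O((B/\tau)2^{8\beta/\tau})$ executions of Settle. Proposition 1(b) and $B/\rho=O(P^2)$ give the stated number of calls.

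*The output is correct.* Proposition 1(d) and the last test in Settle give the first two conditions of (1) on the buffer and the last generated level. Accuracy extends the second condition to $\mathcal L$ with tolerance $\delta+\beta$.

For the third condition, every value returned at anchor $x_0$ is at most $\Phi(x_0)+\rho$. Before the second commit of the last run, the final $v$ is either such a value or smaller than the one at the bottom of the stack. In a later epoch, $v\le w+\kappa$ is below the previous record, and hence below the first record. In both cases,

$$f_y(x)\le v+\rho\le\Phi(x_0)+2\rho.$$

Finally, the stack has $O(B/\tau)$ entries, each protecting at most $T$ levels, and Settle adds at most $B/\rho$ levels. This bounds the buffer size, and Proposition 1(a) bounds the evaluations. ∎

The count applies to each execution separately, and uses accuracy only against levels that actually appear. For the running time, $\beta$ may therefore be measured in hindsight against $\lambda_0$ and the generator's own outputs.

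### 5.3 A Matching Lower Bound

A learner has *full information* if it receives the entire function $f_\lambda$ with each level, including $\lambda_0$, and has unlimited computation. Such a learner can solve every buffer game globally.

**Proposition 2.** There is a universal constant $C_0$ with the following property. For all integers $H\ge D\ge2$, there is a distribution over instances in dimension $O(H^3)$, with finite level spaces, such that:

**(a)** all scores are $C_0$-smooth and lie in a common interval of length $C_0H$;

**(b)** the generator is a deterministic function of the policy and is $C_0D$-accurate;

**(c)** every full-information learner making fewer than $2^D$ calls outputs a $(1/4,H)$-equilibrium on $\mathcal L$ with probability at most $2^{-D}$.

*Proof.* See Appendix B. ∎

**Theorem 5.2 (Lower bound).** There are universal constants $c,C>0$ with the following property. Let $C\epsilon^2/K\le\beta\le B$ and $\delta\le cB$. Consider any randomised full-information learner that makes at most $2^{cK\beta/\epsilon^2}$ calls. There is an instance satisfying Assumption 1, in dimension at most $C(KB/\epsilon^2)^3$ and with a deterministic memoryless $\beta$-accurate generator, on which the learner outputs an $(\epsilon,\delta)$-equilibrium on $\mathcal L$ with probability at most $1/4$.

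*Proof.* Put

$$s=\frac{4C_0\epsilon}{K},\qquad V=4\epsilon s,\qquad D=\left\lfloor\frac{\beta}{C_0V}\right\rfloor,\qquad H=\left\lfloor\frac{B}{C_0V}\right\rfloor.$$

For large $C$ we have $H\ge D\ge2$. Replace each score $f(x)$ of Proposition 2 by $Vf(x/s)$, and add a common constant so that the scores lie in $[0,B]$. They are now $K$-smooth, and the generator is $\beta$-accurate. The tolerances $(1/4,H)$ become $(\epsilon,VH)$, where $VH\ge B/(2C_0)$. Since $D=\Theta(K\beta/\epsilon^2)$, averaging over the instances proves the claim. ∎

For $B\le1$, these scores are the regrets of a one-step environment with two actions, of rewards $0$ and $1$. The policy observes $\lambda$ and takes the worse action with probability $f_\lambda(x)$.

**Corollary 5.3.** For $\beta<\delta\le cB$, the worst-case number of calls needed to find an $(\epsilon,\delta)$-equilibrium on $\mathcal L$ under Assumption 1 is $2^{\Theta(K\beta/\epsilon^2)}$, up to factors polynomial in $KB/\epsilon^2$ and $B/(\delta-\beta)$. With $\beta>0$ and $K,B,\delta$ fixed, the best accuracy that can be guaranteed in all dimensions after $Q\to\infty$ calls is

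$$\epsilon=\Theta\!\left(\sqrt{K\beta/\log Q}\right).$$

*Proof.* Apply Theorem 5.1 with tolerance $\delta-\beta$, and Theorem 5.2. ∎

No number of calls suffices when $\delta<\beta$. Take two levels with constant scores $0$ and $\beta$, and let both $\lambda_0$ and every generated level be the first.

## 6 Practical Considerations

One way to avoid the exponential cost is to fix a smaller game and search it exactly. Both results below use Assumption 1 and exact evaluations.

### 6.1 Sampling the Level Space

**Corollary 6.1.** Let $\mathcal D$ be a distribution over levels, with measurable scores, and let $\alpha,\nu\in(0,1/2)$. There is $k=O(P^3)$ such that

$$M=O\!\left(\frac{k\log(k/\alpha)+\log(1/\nu)}{\alpha}\right)$$

independent levels and $M\cdot\mathrm{poly}(P)$ evaluations suffice to find, with probability at least $1-\nu$, an $(\epsilon,\delta)$-equilibrium on the sample that also satisfies

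$$\Pr_{\lambda\sim\mathcal D}\big[f_\lambda(x)>f_y(x)+\delta\big]\le\alpha.$$

*Proof.* Use the sample as the level space, its first element as $\lambda_0$, and exact maximisation as the generator. Break ties within the buffer by order of arrival, and evict whenever permitted. By Theorem 5.1 with $\beta=0$, the output is a function of a sequence of at most $k$ sampled levels, and no sampled level scores above $f_y(x)+\delta$.

We apply the compression argument of Littlestone and Warmuth (1986). Fix a sequence of at most $k$ indices and condition on those levels. If they determine an output with violation probability above $\alpha$, the other samples all miss its violating set with probability at most $(1-\alpha)^{M-k}$. There are at most $kM^k$ sequences, and a union bound finishes the proof. ∎

This controls the tail of the level distribution, which is the focus of the robustness evaluation of Rutherford et al. (2024).

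### 6.2 Editing Levels

Suppose that each level has a finite set $\mathcal N(\lambda)\ni\lambda$ of single edits, independent of the policy. Let $S$ be the set of levels reachable from $\lambda_0$ in at most $B/\delta$ edits.

**Corollary 6.2.** With $|S|\cdot\mathrm{poly}(P)$ evaluations, one can find $(x,y)$ such that $\|\nabla f_y(x)\|\le\epsilon$ and

$$\mathbb E_{\lambda\sim y}\Big[\max_{\lambda'\in\mathcal N(\lambda)}f_{\lambda'}(x)-f_\lambda(x)\Big]\le2\delta.$$

*Proof.* Put $g_\lambda=f_\lambda-\delta\operatorname{dist}(\lambda_0,\lambda)$. Apply Theorem 5.1 on $S$, with exact maximisation, to the scores $g_\lambda+B\in[0,2B]$. A reachable level outside $S$ has $g_{\lambda'}<0\le g_{\lambda_0}$. Hence $g_{\lambda'}(x)\le g_y(x)+\delta$ for every reachable $\lambda'$. For $\lambda'\in\mathcal N(\lambda)$, this gives

$$f_{\lambda'}(x)-f_\lambda(x)\le g_y(x)-g_\lambda(x)+2\delta.$$

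Average over $\lambda\sim y$. ∎

## 7 Future Work

The constants in our two exponents are far apart, and we have not tested rollback experimentally. The hard policy class is constructed for the proof, so it remains to identify architectures on which inexact search is cheaper. General-sum scores such as learnability are outside our analysis.

## 8 Conclusion

For bounded, smooth, zero-sum scores, convergence guarantees for UED extend from a fixed buffer to an arbitrary level generator. The worst-case cost of reaching an equilibrium in the sense of (1) is exponential in $K\beta/\epsilon^2$. Rollback attains this exponent up to a constant, and no learner can do better, even with complete knowledge of every level that it has received.

## Appendix A: Proof of Proposition 1

A $1$-smooth function with values in $[0,B]$ satisfies

$$0\le f(u-\nabla f(u))\le f(u)-\tfrac12\|\nabla f(u)\|^2,$$

so it is $L$-Lipschitz. Let $U$ be the ball of radius $L/2$ about $a$. The functions $F_a(\cdot,y)$ and $h_{a,\Lambda}$ attain their minima in $U$ and are $2L$-Lipschitz there. Also, $\rho\le\delta/1000\le\tau/1000$.

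**(a)** Start at $u_1=a$. At step $t$, choose the buffer level $\lambda_t$ with the largest estimated score at $u_t$. Take a gradient step on $F_a(\cdot,\lambda_t)$ of size $\eta=1/(4\sqrt T)$ and project onto $U$. The estimated gradients $g_t$ have norm at most $3L$. The regret bound for projected gradient descent (Zinkevich, 2003) gives, for every $u\in U$,

$$\frac1T\sum_t\langle g_t,u_t-u\rangle\le\frac{\|u_1-u\|^2}{2\eta T}+\frac{\eta(3L)^2}{2}\le\frac{2L^2}{\sqrt T}.$$

Take $T=\lceil(4L^2/\rho)^2\rceil$, so that this is at most $\rho/2$. Return the average $x$ of the $u_t$, the empirical distribution $y$ of the $\lambda_t$, and the average $v$ of the estimates of $F_a(u_t,\lambda_t)$.

Jensen's inequality gives $h_{a,\Lambda}(x)\le v+\rho/4$. Convexity gives $v-F_a(u,y)\le\rho/2+\rho/4+\rho/4$ on $U$, where the last two terms are the score and gradient errors. This proves (2).

**A stability estimate.** Suppose that (2) holds, that $\Lambda'\supseteq\operatorname{supp}y$, and that $E_{\Lambda'}(a)\le v+t$ with $t\ge0$. Let $p$ minimise $F_a(\cdot,y)$, and let $p'$ minimise $h_{a,\Lambda'}$. Then

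$$F_a(p,y)\ge v-\rho,\qquad F_a(x,y)\le v+\rho,\qquad F_a(p',y)\le v+t.$$

Strong convexity and the triangle inequality yield

$$\|p'-x\|\le\sqrt{2(t+\rho)}+2\sqrt\rho. \tag{3}$$

**(b)** If Settle adds $\lambda$, then $f_\lambda(x)>f_y(x)+\delta/2$. For $\Lambda'=\Lambda\cup\{\lambda\}$, it follows that

$$h_{a,\Lambda'}(x)>v-\rho+\delta/2.$$

Suppose that $E_{\Lambda'}(a)\le v+2\rho$. By (3), $\|p'-x\|\le4.5\sqrt\rho$, so

$$h_{a,\Lambda'}(x)\le v+2\rho+9L\sqrt\rho\le v+2\rho+0.41\,\delta.$$

These inequalities contradict $\rho\le\delta/1000$. Thus $E_{\Lambda'}(a)>v+2\rho\ge E_\Lambda(a)+\rho$. Since $E_\Lambda(a)\in[0,B]$, at most $B/\rho$ levels are added.

**(c)** With $t=\tau$, estimate (3) gives $\|p'-x\|\le1.5\sqrt\tau$. Write $r=\|x-a\|>4\sqrt\tau$. Then

$$
\begin{aligned}
E_{\Lambda'}(x)&\le\Phi_{\Lambda'}(p')+\|p'-x\|^2\\
&=E_{\Lambda'}(a)-r^2-2\langle x-a,\,p'-x\rangle\\
&\le v+\tau-r(r-3\sqrt\tau)\le v-3\tau.
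\end{aligned}
$$

**(d)** By (2), $x$ minimises the $3$-smooth function $F_a(\cdot,y)$ to within $2\rho$. Its gradient at $x$ therefore has norm at most $\sqrt{12\rho}\le\sqrt\tau$. Hence

$$\|\nabla f_y(x)\|\le\sqrt\tau+2\|x-a\|\le9\sqrt\tau\le\epsilon.$$

Finally, $\Phi_\Lambda(x)-f_y(x)=h_{a,\Lambda}(x)-F_a(x,y)\le2\rho$. ∎

## Appendix B: Proof of Proposition 2

Each level will have an index in $\{0,\dots,N\}$, where $N=2^D$. We show that every equilibrium needs a level of index $N$, and that with high probability the $t$-th call returns an index of at most $t$. All implicit constants are universal.

### B.1 Construction

**The tree.** Take a complete binary tree of depth $D$, and number its leaves $0,\dots,N-1$ from left to right. Attach a path of $H$ further nodes, called a *tail*, below each leaf. For a node $v$ of the binary tree, let $[\ell(v),r(v)]$ be the interval of numbered leaves at or below it. For a node in the tail of leaf $m$, put $\ell(v)=r(v)=m$.

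**The grid.** Set $R^2=48H$ and $W=N+32R^2N^3$. Consider a grid of *cells* with $W$ columns and rows $0,\dots,D+H$. Draw a uniformly random injection $\sigma$ from $\{0,\dots,N-1\}$ to the columns. This is the only randomness in the instance.

Place node $v$ in column $\sigma(\ell(v))$, in the row given by its depth. Distinct nodes occupy distinct cells, and a left child or only child lies directly below its parent. The remaining cells are *decoys*.

Fix unit vectors $e_u\in\mathbb R^d$, one per cell and independent of $\sigma$, with

$$|\langle e_u,e_{u'}\rangle|\le\mu:=\frac1{130C_1R^2}\qquad(u\ne u'),$$

where the universal constant $C_1\ge1$ is specified in Section B.2. Normalised random sign vectors and Hoeffding's inequality show that such vectors exist with

$$d=O\big(\mu^{-2}\log(W(D+H+1))\big)=O(H^3).$$

Write $x_u=\langle x,e_u\rangle$.

**The levels.** A level is a pair $\lambda=(b,A)$, where $b\in\{0,\dots,N\}$ is its index and $A$ is a set of decoys. In this level:

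- A cell is *live* if it is a node $v$ with $r(v)\ge b$, or a decoy outside $A$.
- A node with two children is *switched* if its left child is not live. No other cell is switched.
- A cell $u$ outside the last row has a *successor* $u^+$. This is its right child if $u$ is switched, and the cell directly below it otherwise.

Fix smooth nondecreasing functions $\varphi,\psi,\omega$, each with compactly supported derivative, such that:

- $0\le\varphi\le9$, and $\varphi'\ge4$ on $[-1,1]$;
- $\psi=0$ on $(-\infty,1/2]$, and $\psi'\ge28$ on $[1,13]$;
- $\omega=0$ on $(-\infty,12]$, and $\omega=1$ on $[13,\infty)$.

Define

$$G_\lambda(x)=\varphi(x_{\rm root})+\sum_{u\text{ live}}\psi(x_u)+\sum_{u\text{ not in the last row}}\omega(x_u)\Big(\varphi(x_{u^+})+9\cdot\mathbf 1[u\text{ not switched}]\Big).$$

Let $\chi(x)=\chi_0(\|x\|/R)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The scores are

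$$f_\lambda(x)=\chi(x)\big(\tfrac12\|x\|^2-G_\lambda(x)\big)+(1-\chi(x))R^2.$$

Take $x_0=0$ and $\lambda_0=(0,\emptyset)$.

Let $*$ be the level with $b=N$ and with every decoy in $A$. It has no live cells, and all its branching nodes are switched. Since $0\le\varphi\le9$, switching a node cannot increase its term. Thus $G_*\le G_\lambda$ term by term, and $\Phi=f_*$.

**The generator.** Say that $x$ *touches* $u$ if $\|x\|\le2R$ and $x_u>1/2$. At $x$, the generator returns $(b,A)$, where $A$ is the set of touched decoys and

$$b=1+\max\{\ell(v):v\text{ is a touched node}\}.$$

If no node is touched, then $b=0$.

### B.2 Smoothness and Range

Any set of at most $65R^2$ of the vectors $e_u$ has a Gram matrix of norm at most $2$. Over such a set,

$$\sum_ux_u^2\le2\|x\|^2. \tag{4}$$

It follows that fewer than $32R^2$ cells are touched, since $32R^2$ touched cells would violate (4).

Regard $G_\lambda$ as a function of the separate variables $x_u$. Each cell has at most one successor and is the successor of at most two cells. The first and second partial derivatives are therefore bounded by a constant $C_1\ge1$ that depends only on $\varphi,\psi,\omega$. Each row of the Hessian has at most four nonzero entries.

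For $\|x\|\le2R$, nonzero derivatives involve only touched cells, their successors and the root. There are at most $65R^2$ of these. Using the Gram bound on this set, we obtain

$$0\le G_\lambda=O(R^2),\qquad\|\nabla G_\lambda\|=O(R),\qquad\|\nabla^2G_\lambda\|=O(1).$$

Since $\|\nabla\chi\|=O(1/R)$ and $\|\nabla^2\chi\|=O(1/R^2)$, the product rule proves part (a).

All first partial derivatives of $G_\lambda$ are nonnegative. For $\|x\|\le2R$, they satisfy

$$\mu\sum_u\partial_uG_\lambda\le\tfrac12. \tag{5}$$

### B.3 Accuracy of the Generator

For $\|x\|>2R$, all scores are equal. Otherwise, let $\lambda=(b,A)$ be the generator's answer. Only touched live cells contribute to $G_\lambda-G_*$, because an unswitched branching node is live.

No touched decoy is live. A touched live node satisfies $\ell(v)<b\le r(v)$, so it is a branching ancestor of leaf $b$. There are at most $D$ such nodes, and each contributes at most $\sup\psi+18$. Thus $\Phi(x)-f_\lambda(x)=O(D)$, which proves part (b).

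### B.4 Every Equilibrium Needs Index $N$

Let $(x,y)$ be a $(1/4,H)$-equilibrium on $\mathcal L$. By (1),

$$f_*(x)\le f_*(0)+2H\le2H.$$

For $\|x\|\le2R$, inequality (4) shows that at most $2\|x\|^2/144$ cells have $x_u>12$. Hence $G_*(x)\le9+\|x\|^2/4$ on that ball. Consequently $f_*\ge R^2/4-9\ge3H$ whenever $\|x\|\ge R$. The equilibrium must have $\|x\|<R$, where $\chi=1$.

Suppose that every level in the support of $y$ has index below $N$. Choose a median index $m\le N-1$, so that

$$y(b\le m)\ge\tfrac12,\qquad y(b\ge m)\ge\tfrac12.$$

We claim that $x_v>13$ for every node $v$ on the path from the root to the end of the tail of leaf $m$.

We argue by induction along this path. Each node $v$ on it is live whenever $b\le m$. If $v$ is not the root, its parent $p$ has $\omega(x_p)=1$ by induction. Moreover, $v$ is the successor of $p$ with $y$-probability at least $1/2$:

- If $v$ is a left child, this holds whenever $b\le r(v)$, and so whenever $b\le m$.
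- If $v$ is a right child, this holds whenever $b\ge\ell(v)$, and so whenever $b\ge m$.
- If $v$ is an only child, it always holds.

The root has its own term $\varphi(x_{\rm root})$ in every level. In all cases,

$$\mathbb E_{\lambda\sim y}\,\partial_vG_\lambda\ge\tfrac12\varphi'(x_v)+\tfrac12\psi'(x_v).$$

Together with (5), this gives

$$\langle\nabla f_y(x),e_v\rangle\le x_v-\tfrac12\varphi'(x_v)-\tfrac12\psi'(x_v)+\tfrac12.$$

The right-hand side is at most $-1/2$ when $x_v$ lies in any of the intervals $(-\infty,-1]$, $[-1,1]$ and $[1,13]$. Since $\|\nabla f_y(x)\|\le1/4$, we conclude that $x_v>13$. This proves the claim.

The $H$ nodes in the tail of leaf $m$ are live with $y$-probability at least $1/2$, and none is live in $*$. The term-by-term comparison now gives

$$\Phi(x)-f_y(x)=\mathbb E_{\lambda\sim y}[G_\lambda(x)-G_*(x)]\ge\tfrac12H\psi(13)\ge168H.$$

This contradicts (1). Thus $y$ contains a level of index $N$.

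### B.5 Reaching Index $N$ Takes $N$ Calls

Fix the learner's random seed. For $b\le N-1$, the entire function $f_{(b,A)}$ is determined by $b$, $A$ and $\sigma(0),\dots,\sigma(b)$. Indeed, every node that is switched or not live has $\ell(v)<b$, and the right child of a switched node has $\ell\le b$. All other cells outside $A$ are live and, above the last row, point directly downwards, whether they are nodes or decoys.

Consider a simulated interaction. At call $t\le N-1$, compute $b$ and $A$ as the generator would, but treat every touched cell outside columns $\sigma(0),\dots,\sigma(t-1)$ as a decoy. Return the resulting function, with the cells of $A$ marked as not live. This answer has $b\le t$ and is determined by the query and $\sigma(0),\dots,\sigma(t)$. By induction, the $t$-th simulated query depends only on $\sigma(0),\dots,\sigma(t-1)$.

That query touches fewer than $32R^2$ columns. Conditional on $\sigma(0),\dots,\sigma(t-1)$, each $\sigma(j)$ with $j\ge t$ is uniform over at least $W-N$ columns. A union bound shows that the probability of some query $t$ touching some column $\sigma(j)$ with $j\ge t$ is at most

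$$\frac{32R^2N^2}{W-N}=\frac1N.$$

Outside this event, the simulated and real interactions coincide. The learner then receives no level of index $N$ and, by Section B.4, cannot output an equilibrium. Averaging over the seed proves part (c). ∎

## References

Assos, A., Attias, I., Dagan, Y., Daskalakis, C. and Fishelson, M. (2023). Online learning and solving infinite games with an ERM oracle. *COLT*.

Bernasconi, M., Castiglioni, M., Celli, A. and Hollender, A. (2026). Min-max optimization requires exponentially many queries. arXiv:2605.13806.

Carmon, Y., Duchi, J., Hinder, O. and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.

Davis, D. and Grimmer, B. (2019). Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. *SIAM Journal on Optimization*.

Dennis, M. et al. (2020). Emergent complexity and zero-shot transfer via unsupervised environment design. *NeurIPS*.

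Hazan, E. and Koren, T. (2016). The computational power of optimization in online learning. *STOC*.

Jiang, M. et al. (2021). Replay-guided adversarial environment design. *NeurIPS*.

Jin, C., Netrapalli, P. and Jordan, M. I. (2020). What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*.

Keswani, V., Mangoubi, O., Sachdeva, S. and Vishnoi, N. K. (2022). A convergent and dimension-independent min-max optimization algorithm. *ICML*. arXiv:2006.12376.

Lin, T., Jin, C. and Jordan, M. I. (2020). On gradient descent ascent for nonconvex-concave minimax problems. *ICML*.

Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report.

McMahan, H. B., Gordon, G. and Blum, A. (2003). Planning in the presence of cost functions controlled by an adversary. *ICML*.

Monette, N., Letcher, A., Beukman, M., Jackson, M. T., Rutherford, A., Goldie, A. D. and Foerster, J. N. (2025). An optimisation framework for unsupervised environment design. *Reinforcement Learning Journal*. arXiv:2505.20659.

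Oliehoek, F. A., Savani, R., Gallego, J., van der Pol, E. and Groß, R. (2018). Beyond local Nash equilibria for adversarial networks. arXiv:1806.07268.

Pan, S., Zheng, T. and Li, J. (2026). Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235.

Parker-Holder, J. et al. (2022). Evolving curricula with regret-based environment design. *ICML*.

Rafique, H., Liu, M., Lin, Q. and Yang, T. (2022). Weakly-convex–concave min–max optimization: provable algorithms and applications in machine learning. *Optimization Methods and Software*.

Rutherford, A. et al. (2024). No regrets: investigating and improving regret approximations for curriculum discovery. *NeurIPS*.

Sinha, A., Namkoong, H. and Duchi, J. (2018). Certifying some distributional robustness with principled adversarial training. *ICLR*.

Wu, Q., Gu, Z. and Yang, J. (2026). Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233.

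Zhang, B. H. and Sandholm, T. (2024). Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
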